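# CHAPTER 1

Claude

*Autonomous unpublished manuscript*

# WORST-CASE OPTIMAL ITERATION COUNTS FOR EXACT INFERENCE IN TREES WITH SHORT, SMOOTH MESSAGES

## 1.1 Introduction

Trees are the basic setting in which Sum-Product Belief Propagation (BP) computes marginal distributions exactly [1, 2]. When each variable takes a large number $D$ of values, a network link may be able to carry only part of a message in each iteration. The $K$-Projected BP algorithm of [3] is designed for this situation, and sends only $K$ real numbers per iteration from a variable node to each neighbor. In a factor tree of diameter $d$, it reaches the exact fixed point within $\frac d2\lceil D/K\rceil$ iterations [3, Theorem 1.4.12]. The same proof gives $h\lceil D/K\rceil$ iterations for the marginal at the root of a tree of height $h$. These bounds are products because each level waits for the level below it. For tasks such as broadcasting or adding vectors, pipelining turns the product into a sum, so it is natural to ask how much of the waiting is necessary.

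Lower bounds for networks that exchange real numbers go back to Abelson [4], who assumed differentiable messages and used ranks of mixed Hessians. Luo and Tsitsiklis [5] developed the algebraic version. These works count the total number of messages. Mount and Reiter [6] study delay in networks of smooth modules with few inputs each. For channels of finite capacity, Xu and Raginsky [7] give lower bounds on computation time that grow with the diameter. The closest work to ours is that of Langberg, Li, Mani Jayaraman, and Rudra [8], who bound the number of rounds for sum-product queries under worst-case placement of the factors. They also show that applying $k\le N$ matrices in $\mathbb F_2^{N\times N}$ to a vector, along a line of processors, takes $\Theta(kN)$ rounds. That bound holds up to a constant factor, over a finite field, and for limited depth. It also depends on the matrices being unknown to the other processors.

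In this chapter, we find the optimal worst-case number of iterations for exact inference under the communication constraint of $K$-Projected BP. We allow every deterministic algorithm whose messages are continuously differentiable on some open set of inputs (Assumption 1.2.1). With $q=\lceil (D-1)/K\rceil$, the answers are as follows, where the $O(\cdot)$ terms are for fixed $D$ and $K$.

| | Bound in [3] | Optimum, arbitrary kernels | Optimum, pairwise kernels |
|---|---|---|---|
| Root marginal | $h\lceil D/K\rceil$ | $hq$ | $\lceil h/2\rceil q+\lfloor h/2\rfloor$ |
| All marginals | $\frac d2\lceil D/K\rceil$ | $\frac{q+1}{4}d+O(\log d)$ | $\frac{q+3}{8}d+O(\log d)$ |

In particular, unless $K$ divides $D-1$, no such algorithm improves the worst-case root bound of [3] by even one iteration. The pairwise lower bound holds on the complete $(D-1)$-ary tree for *every* choice of invertible positive kernels, including the Potts model, even when all nodes know these kernels in advance.

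Section 1.2 describes the model, and Section 1.3 gives the algorithms that attain the values in the table. In Section 1.4, we introduce a measure of how much of a message a subtree has yet to reveal. We use it in Section 1.5 to prove the matching lower bounds. In Section 1.6, we show that binary trees with a generic kernel already require $\Omega(hD/K)$ iterations. We also show that chains with unknown kernels attain the pairwise optimum asymptotically when $h,K=o(D)$. Section 1.7 closes with some open questions.

## 1.2 Basics of Exact Inference with Short Messages

We consider finite factor trees in which each variable takes $D\ge2$ values and each kernel is strictly positive. A tree is *pairwise* if its function nodes have degree at most 2. A *problem* consists of a factor tree in which some kernels are fixed. The tree and the fixed kernels are known to all nodes. The other kernels form the *input* $\omega$, and each is initially known only to its own function node.

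As in [3], an iteration has two halves.

1. Each function node sends each neighbor a message of unlimited size.
2. Each variable node sends each neighbor $K$ real numbers and a discrete label.

Each message is a function of the sender's initial knowledge and of what it has received. A $T$-iteration algorithm runs for $T$ iterations and the first half of iteration $T+1$, after which the variable nodes produce their outputs. Accordingly, a node knows a quantity *at time $t$* if it can compute it after the first half of iteration $t+1$.

Some restriction on the messages is needed, since an arbitrary map can pack a whole vector into one real number.

**Assumption 1.2.1** (Regularity). There is a nonempty open set $\Omega$ of inputs on which every label is constant and every real number sent by a variable node is a $C^1$ function of $\omega$.

Any algorithm built from a bounded number of arithmetic operations and comparisons is piecewise rational, and hence regular. This includes $K$-Projected BP, whose labels are the selected index sets.

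Root the tree at a variable node. The *parent* and *children* of a variable are the variables two edges above and below it. Its *depth* is half its distance from the root. The height $h$ is the largest depth, and the *level* of a variable is $h$ minus its depth.

Let $T_{\rm gen}(h)$ be the least $T$ such that every problem of height at most $h$ has a regular $T$-iteration algorithm that always gives the root its exact marginal. Define $T^{\rm all}_{\rm gen}(d)$ in the same way for trees of diameter at most $d$, with every variable required to output its own marginal. The quantities $T_{\rm pair}(h)$ and $T^{\rm all}_{\rm pair}(d)$ are the versions for pairwise trees.

Throughout, let
$$n=D-1,\qquad q=\lceil n/K\rceil,\qquad E=\mathbb R^D/\mathbb R\mathbf 1 .$$
We represent a positive vector, up to scale, by its entrywise logarithm $z\in E$, which has the $n$ coordinates $z_i-z_D$. The linear functionals on $E$ are the vectors $\lambda\in\mathbb R^D$ whose entries sum to zero. The symbol $\odot$ denotes the entrywise product.

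Let $x_v\in E$ represent the exact Sum-Product message from variable $v$ toward the root. For the root itself, $x_v$ represents the marginal. In a pairwise tree, let $A_u$ be the kernel joining $u$ to its parent, with rows indexed by the parent's value. Then
$$x_v=o_v+\sum_{u\text{ child of }v}g_u(x_u),\qquad g_u=g_{A_u},\qquad g_A(z)=\log(Ae^z), \tag{1.1}$$
where $o_v$ is the sum of the logarithms of the single-variable kernels at $v$.

With $y=e^z$, the derivative of $g_A$ is $\operatorname{diag}(Ay)^{-1}A\operatorname{diag}(y)$, which fixes $\mathbf 1$. Hence $g_A$ is a local diffeomorphism of $E$ whenever $A$ is invertible.

## 1.3 Streamed Belief Propagation

### 1.3.1 Algorithm Description

For arbitrary kernels, we proceed one level at a time. A variable $v$ at level $j$ knows $x_v$ at time $jq$, and sends its $n$ coordinates during the next $q$ iterations. The function node above it then computes and delivers its Sum-Product message. The root finishes at time $hq$.

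For pairwise kernels, we can do better. The sum in Equation (1.1) can be computed one coordinate at a time, and $g_u$ can be applied at either end of its edge. Algorithm 1.1 moves all applications of these maps to the even levels.

> **Algorithm 1.1:** Streamed BP for pairwise trees.
>
> 1. Each function node first sends its kernel to its neighbors. Afterward, it relays whatever it receives.
> 2. A variable $u$ at level $2i$ computes $x_u$ from Equation (1.1) at time $i(q+1)$. Unless it is the root, it sends $g_u(x_u)$ upward in $q$ consecutive blocks of at most $K$ coordinates.
> 3. A variable $p$ at level $2i+1$ receives block $k$ from all its children in iteration $i(q+1)+k+1$. It adds these to block $k$ of $o_p$, which gives block $k$ of $x_p$. Unless it is the root, it sends this block upward in the same iteration.

A variable $p$ at level $2i+1$ knows $x_p$ at time $i(q+1)+q$. Its parent knows $x_p$ at time $(i+1)(q+1)$, as Step 2 requires. All transmitted numbers are analytic functions of the input, so we have shown the following.

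**Lemma 1.3.1.** *We have $T_{\rm gen}(h)\le hq$ and $T_{\rm pair}(h)\le\lceil h/2\rceil q+\lfloor h/2\rfloor$.*

### 1.3.2 Extension to All Marginals

The downward links are idle during the upward pass. We use them to multiply conditional probability tables in advance. Such products are also the basis of Pennock's parallel inference algorithm [9].

**Lemma 1.3.2.** *Let $T_0$ be the time at which either algorithm above finishes at the root, and let $Q=\lceil D^2/K\rceil$. Then a regular algorithm gives every variable its marginal by time $T_0+h+O(qQ\log(h+1))$.*

*Proof.* Let $u$ have parent $p$, and let $C_u$ be the matrix of conditional probabilities of $X_u$ given $X_p$. The marginals satisfy $P_u=C_uP_p$. The matrix $C_u$ is determined by the kernel of the function node $f$ between $u$ and $p$, together with the upward messages into $f$.

In the general algorithm, $f$ can deliver $C_u$ to $u$ when it delivers its message to $p$. In Algorithm 1.1, $u$ can compute $C_u$ itself. Each level of the upward pass takes at least one iteration. Therefore, a variable of depth greater than $j$ knows its matrix at time $T_0-j$.

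Put $h_0=0$ and $h_{k+1}=h_k+1+\lfloor h_k/Q\rfloor$. Let band $k$ consist of the variables with depth in $(h_k,h_{k+1}]$. Since $h_1=1$ and $h_{k+1}\ge(1+1/Q)h_k$, there are $O(Q\log(h+1))$ nonempty bands.

For $u$ in band $k$, call its ancestor at depth $h_k$ its anchor. Let $M_u$ be the product of conditional matrices that maps the anchor's marginal to $P_u$. At the top of the band $M_u=C_u$, and further down $M_u=C_uM_p$. Passing a matrix down one level takes $Q$ iterations. Starting at time $T_0-h_k$, band $k$ needs at most $\lfloor h_k/Q\rfloor$ such steps. Different bands use different links, so every variable knows $M_u$ at time $T_0$.

We now process the bands from the top. Each anchor sends its marginal downward in $q$ blocks, and the variables within the band forward each block on arrival. A variable $j$ levels below its anchor has all the blocks after $q+j-1$ iterations, and then applies $M_u$. The total cost is $h$ iterations, plus $q-1$ for each band. ■

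## 1.4 The Hidden Dimension of a Message

We now turn to lower bounds. As in [8], we argue by induction that an intermediate result is still undetermined at a certain time. We measure this by a Jacobian rank, where [8] uses min-entropy. The use of such ranks as a substitute for entropy also appears in the rank extractors of [10].

Fix a problem and a regular $T$-iteration algorithm that gives the root its exact marginal on $\Omega$. For convenience, let the nodes continue with constant messages after the algorithm ends.

Call a set $S$ of nodes *admissible* if every edge leaving $S$ starts at a variable node. Let $\sigma_S^t$ list the real numbers that leave $S$ in iterations $1,\dots,t$. Let $\partial_S$ denote the derivative with respect to the input kernels in $S$.

For a variable $v$ other than the root, the set $S(v)$ consisting of $v$ and all nodes below it is admissible. With $S=S(v)$, define the *hidden dimension*
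$$r_v(t)=\dim\,(\partial_Sx_v)\big(\ker\partial_S\sigma_S^t\big)=\operatorname{rank}\partial_S(\sigma_S^t,x_v)-\operatorname{rank}\partial_S\sigma_S^t. \tag{1.2}$$
This counts the directions in which $x_v$ can move without changing anything that the subtree has sent out.

The rank of a continuous matrix function is locally constant on an open dense set, and only finitely many distinct rank functions occur here. We may therefore shrink $\Omega$ so that the ranks in Equation (1.2), and those of $\partial_S\sigma_S^t$ for all admissible $S$, are constant. We also take $\Omega$ to be a product of open sets, one for each input kernel.

One iteration adds $K$ entries to $\sigma^t_{S(v)}$, so
$$r_v(t+1)\ge r_v(t)-K. \tag{1.3}$$
If $v$ carries a single-variable kernel that is part of the input, then $r_v(0)=n$.

The next lemma is the rectangle property of communication protocols [11].

**Lemma 1.4.1.** *Assume the following:*

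- *The sets $S_1,\dots,S_k$ are disjoint and admissible, and $\omega\in\Omega$.*
- *Each $\omega^i\in\Omega$ differs from $\omega$ only in $S_i$, and $\sigma^t_{S_i}(\omega^i)=\sigma^t_{S_i}(\omega)$.*
- *The input $\omega'$ agrees with $\omega^i$ in each $S_i$, and with $\omega$ elsewhere.*

*Then, during iterations $1,\dots,t$ on input $\omega'$, the nodes in $S_i$ send and receive the same messages as on $\omega^i$. All other nodes send and receive the same messages as on $\omega$.*

*Proof.* Labels are constant on $\Omega$. On $\omega^i$, the nodes outside $S_i$ therefore have the same kernels, and hear the same messages from $S_i$, as on $\omega$. By induction over half-iterations, they behave as on $\omega$. Thus, through iteration $t$, the runs on $\omega^i$ and $\omega$ differ only on edges with both ends in $S_i$.

Now use induction over half-iterations on $\omega'$. If the claim holds so far, every node sends what it sends in its designated run. A message between two nodes with different designated runs equals the corresponding message on $\omega$ in both runs. Hence every node also receives what it receives in its designated run. ■

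Suppose that $r_u(t)\ge m$, and fix $\omega\in\Omega$. Vary only the kernels in $S(u)$. By the constant rank theorem, the level set of $\sigma^t_{S(u)}$ through $\omega$ is locally a $C^1$ manifold, whose tangent space is the null space in Equation (1.2). It therefore contains a $C^1$ family of inputs through $\omega$, indexed by an open ball in $\mathbb R^m$, along which $x_u$ is an immersion. We call this family an *$m$-patch for $u$ at time $t$*.

**Lemma 1.4.2.** *Let $u_1,\dots,u_k$ be distinct descendants of a variable $v$, each $\ell\ge1$ levels below it. Take a patch for each $u_i$ at time $t$, all through the same input. Let $\omega(s)$, where $s=(s_1,\dots,s_k)$, be the input obtained by varying all the patches independently.*

1. *If $v$ is the root and $x_v(\omega(s))$ is not constant, then $T\ge t+\ell$.*
2. *If $v$ is not the root and the derivative of $s\mapsto x_v(\omega(s))$ has rank $n$ somewhere, then $r_v(t+\ell)=n$.*

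*Proof.* By Lemma 1.4.1, nothing outside the sets $S(u_i)$ depends on $s$ through iteration $t$. The first message that can carry such dependence out of $S(u_i)$ is sent by $u_i$ in the second half of iteration $t+1$. Dependence then travels at most one edge per half-iteration, and $v$ is $2\ell$ edges away. Consequently, everything that $v$ sends or receives in iterations $1,\dots,t+\ell$ is independent of $s$.

In the first case, $T+1\le t+\ell$ would make the output constant while the marginal varies. In the second case, the derivative of $\omega(s)$ takes values in $\ker\partial_{S(v)}\sigma^{t+\ell}_{S(v)}$. So Equation (1.2) gives the value $n$ at some point of $\Omega$, and hence on all of $\Omega$. ■

## 1.5 Matching Lower Bounds

The main step is to show that *one* hidden dimension at each grandchild of a variable is enough to hide *all* $n$ dimensions of its message. The algorithm chooses which directions stay hidden, so the argument must apply to arbitrary curves.

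### 1.5.1 Sums of Curves

We first prove two geometric facts. A sum of $n$ curves always contains a straight segment, and $g_A$ bends any segment through a typical point out of every hyperplane.

**Lemma 1.5.1.** *Let $\gamma_1,\dots,\gamma_n$ be $C^1$ curves in $E$, defined on open intervals, whose derivatives never vanish. Then there is a $C^1$ path $s(\tau)$ along which $\sum_j\gamma_j(s_j(\tau))$ has constant nonzero velocity.*

*Proof.* Choose $s^*$ to maximize the dimension $k$ of the span of $\gamma_1'(s_1),\dots,\gamma_n'(s_n)$. Relabel so that the first $k$ vectors are independent at $s^*$. They remain independent nearby. Freeze $s_j=s_j^*$ for $j>k$, and put $a=\gamma_n'(s_n^*)\neq0$.

For $(s_1,\dots,s_k)$ near their starting values, $a$ lies in the span of $\gamma'_1(s_1),\dots,\gamma'_k(s_k)$. This is immediate if $k=n$, and follows from maximality if $k<n$. Thus
$$a=\sum_{j\le k}c_j(s)\gamma_j'(s_j)$$
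with continuous coefficients $c_j$. By Peano's existence theorem, the system $\dot s_j=c_j(s)$, $j\le k$, has a local solution. Along it, the sum has velocity $a$. ■

Call $z\in E$ *good for $A$* if, for every nonzero $a\in E$, the curve $\tau\mapsto g_A(z+\tau a)$ lies in no affine hyperplane of $E$. Since this curve is analytic, no arc of it then lies in a hyperplane either.

**Lemma 1.5.2.** *If $A$ is positive and invertible, then the points that are good for $A$ form an open dense subset of $E$.*

*Proof.* A point $z$ is bad exactly when there are unit vectors $a\in E$ and $\lambda\in E^*$ with
$$\lambda\cdot\big(g_A(z+\tau a)-g_A(z)\big)=0\quad\text{for all }\tau.$$
By compactness of the unit spheres, the bad set is closed. It remains to show that $\log y$ is good for almost every positive $y$.

We begin with integer directions. For a nonconstant $b\in\mathbb Z^D$ with smallest entry $0$, define
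$$\pi_i(\zeta)=\sum_kA_{ik}y_k\zeta^{b_k},\qquad i=1,\dots,D.$$
For positive $y$, these polynomials have degree $\max_kb_k\ge1$ and nonzero constant terms.

For $i\ne j$, the resultant of $\pi_i$ and $\pi_j$ is a polynomial in $y$. We claim that it is not the zero polynomial. For almost every complex $y$, the leading and constant coefficients are nonzero, so a vanishing resultant gives a common root $\zeta\ne0$. In that case $y=w\odot\zeta^{-b}$, where $(Aw)_i=(Aw)_j=0$. Because $A$ is invertible, such pairs $(w,\zeta)$ form a complex manifold of dimension $(D-2)+1$. Its image has measure zero in $\mathbb C^D$, which proves the claim.

There are countably many $b$. Hence, for almost every positive $y$, no two of the $\pi_i$ share a root, for any $b$. Fix such a $y$.

Now let $a\in\mathbb R^D$ be nonconstant, and suppose that $\sum_i\lambda_i\log\big(A(y\odot e^{\tau a})\big)_i$ is constant in $\tau$. We must show that $\lambda=0$. Differentiating shows that the homogeneous polynomial
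$$R(w)=\sum_i\lambda_i\big(A(a\odot w)\big)_i\prod_{j\ne i}(Aw)_j=\sum_\nu c_\nu w^\nu$$
vanishes at $w=y\odot e^{\tau a}$ for all real $\tau$. Distinct exponentials are linearly independent, so
$$\sum_{\nu:\ \nu\cdot a=\theta}c_\nu y^\nu=0\qquad\text{for every }\theta\in\mathbb R. \tag{1.4}$$

Choose a $\mathbb Q$-linear map $\varphi:\mathbb R\to\mathbb Q$ for which $(\varphi(a_k))_k$ is nonconstant. Clear denominators and subtract the smallest entry to obtain an integer vector $b$ as above. Since $R$ is homogeneous, $\nu\cdot b$ is determined by $\nu\cdot a$ for the monomials of $R$. Equation (1.4) therefore gives
$$R(y\odot\zeta^b\odot e^{\tau a})=0\qquad\text{for all }\zeta,\tau\in\mathbb C. \tag{1.5}$$

Fix $i$, and let $\zeta$ be a root of $\pi_i$, so that $\zeta\neq0$. Define the entire functions
$$F_j(\tau)=\big(A(y\odot\zeta^b\odot e^{\tau a})\big)_j.$$
Then $F_j(0)=\pi_j(\zeta)$ vanishes only for $j=i$. The function $F_i$ is not identically zero, because its coefficient of $e^{\tau a_1}$ is
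$$\zeta^{b_1}\sum_{k:\,a_k=a_1}A_{ik}y_k\ne0.$$
Dividing Equation (1.5) by $\prod_jF_j$ gives $\sum_j\lambda_jF_j'/F_j=0$. The residue of the left side at $\tau=0$ is $\lambda_i$ times the order of the zero of $F_i$. Hence $\lambda_i=0$, and $i$ was arbitrary. ■

### 1.5.2 The Marginal at the Root

Consider a complete $n$-ary pairwise tree with fixed invertible pairwise kernels. Its input is one single-variable kernel at each variable of level $0$, and it has no other single-variable kernels. We call this a *full problem*.

In a full problem, Equation (1.1) shows that each $x_p$ is a submersion as a function of the input. The preimage of an open dense set under a submersion is open and dense. By Lemma 1.5.2, we may therefore shrink $\Omega$, keeping it a product, so that $x_p$ is good for $A_p$ throughout $\Omega$, for every $p$ other than the root.

**Lemma 1.5.3.** *In a full problem, let $v$ have level at least $2$. Let $\omega(s)\in\Omega$ be a $C^1$ family with one real parameter for each grandchild $u$ of $v$. Assume that each $x_u$ depends only on its own parameter, with nonvanishing derivative. Then the derivative of $s\mapsto x_v$ has rank $n$ somewhere.*

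*Proof.* Let $p_1,\dots,p_n$ be the children of $v$. Each $x_{p_i}$ is a sum of $n$ curves $g_u(x_u)$ with nonvanishing derivatives. By Lemma 1.5.1, we can move the parameters below $p_i$ along a $C^1$ path so that $x_{p_i}=z_i+\tau_ia_i$ with $a_i\ne0$. Then
$$x_v=\sum_{i=1}^n\delta_i(\tau_i),\qquad\delta_i(\tau)=g_{p_i}(z_i+\tau a_i).$$
Each $z_i$ is good, so no $\delta_i$ lies in a hyperplane. We can therefore choose $\tau_1,\dots,\tau_n$ in turn so that $\delta_i'(\tau_i)$ is outside the span of the preceding derivatives. The chain rule completes the proof. ■

We can now combine the geometry with the timing argument.

**Theorem 1.5.4.** *For all $D\ge2$, $K\ge1$, and $h\ge1$, the optimal worst-case iteration counts of regular exact algorithms are*
$$T_{\rm pair}(h)=\lceil h/2\rceil q+\lfloor h/2\rfloor,\qquad T_{\rm gen}(h)=hq.$$
*The first value is necessary in every full problem of height $h$. The second is necessary in a problem whose function nodes have degree at most $n^2+1$.*

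*Proof.* The upper bounds are Lemma 1.3.1. For the first lower bound, take a full problem of height $h$. We claim that
$$r_v\big(i(q+1)\big)=n\qquad\text{for each $v$ at level }2i<h. \tag{1.6}$$
This holds for $i=0$. If it holds for $i$, put $t=i(q+1)+q-1$. By Equation (1.3), every $u$ at level $2i$ has
$$r_u(t)\ge n-K(q-1)\ge1,$$
and so has a 1-patch at time $t$. If $v$ is at level $2i+2<h$, apply Lemma 1.5.3 to the patches of its grandchildren. Part 2 of Lemma 1.4.2 gives $r_v(t+2)=n$, which is the claim for $i+1$.

Now take $i=\lceil h/2\rceil-1$ and a single 1-patch for a variable $u$ at level $2i$, at time $i(q+1)+q-1$. With the other subtrees fixed, the root marginal is a local diffeomorphism of $x_u$, so it varies along the patch. Part 1 of Lemma 1.4.2 gives
$$T\ge i(q+1)+q-1+(h-2i)=\lceil h/2\rceil q+\lfloor h/2\rfloor .$$

For the second lower bound, start from a full problem of height $2h$ with all pairwise kernels equal to $A$, and sum out the variables at odd levels. Each remaining variable above level $0$ is joined to its $n^2$ former grandchildren by one function node, with the positive kernel
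$$\psi\big(i,(k_{jl})\big)=\prod_{j=1}^n\ \sum_{m=1}^DA_{im}\prod_{l=1}^nA_{m,k_{jl}} .$$
We call this the *contracted problem*. It has height $h$.

The messages $x_v$ at the remaining variables are the same functions of the input as before. The quantities $x_p$ at the removed variables are also still defined, and we again shrink $\Omega$ to make them good. Lemma 1.5.3 thus still applies, but Lemma 1.4.2 is now used with $\ell=1$. The same induction gives
$$r_v(jq)=n\qquad\text{for each $v$ at level }j<h. \tag{1.7}$$
A child of the root then has a 1-patch at time $hq-1$, and part 1 of Lemma 1.4.2 gives $T\ge hq$. ■

The Potts kernel used in the experiments of [3] has ones on the diagonal and $\gamma>0$ elsewhere. It is invertible whenever $\gamma\ne1$, so the pairwise bound applies to it. Thus, although the Potts structure makes each update cheap to compute, it saves no iterations on this tree.

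### 1.5.3 All Marginals

**Theorem 1.5.5.** *For fixed $D\ge2$ and $K\ge1$, as $d\to\infty$, the optimal worst-case iteration counts of regular exact algorithms satisfy*
$$T^{\rm all}_{\rm gen}(d)=\frac{q+1}4\,d+O(\log d),\qquad T^{\rm all}_{\rm pair}(d)=\frac{q+3}8\,d+O(\log d).$$

*Proof.* Root the tree at a variable node at or adjacent to its center, so that $h\le d/4+1$. Lemmas 1.3.1 and 1.3.2 give the upper bounds.

For the lower bounds, let $h$ be the largest even integer with $4h+2\le d$. Take the contracted or the full problem of height $h$, with top variable $v$. Attach above $v$ a path of $h$ further variables with fixed invertible pairwise kernels, and make its far end the root. The diameter is at most $4h+2$.

The inductions for Equations (1.7) and (1.6) now extend to $v$. They give $r_v(t)=n$ for $t=hq$ and $t=h(q+1)/2$, respectively. Part 1 of Lemma 1.4.2 yields $T\ge t+h$. Since $h=d/4-O(1)$, both lower bounds follow. ■

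## 1.6 Trees of Small Degree

The degrees of the trees in Section 1.5 grow with $D$. We now consider binary trees and chains. Both arguments use a standard fact about matrices of maximal rank, whose linear version goes back to Flanders [12].

**Lemma 1.6.1.** *Let $B(s)$ be a $C^1$ matrix function on an open ball, with maximal rank at $s^*$. If $B(s^*)\xi=0$ and $\lambda^TB(s^*)=0$, then $\lambda^T\dot B\xi=0$ for every directional derivative $\dot B$ at $s^*$.*

*Proof.* The rank is constant near $s^*$, so $\xi$ extends to a $C^1$ function $\xi(s)$ with $B(s)\xi(s)=0$. Differentiate this identity at $s^*$ and multiply by $\lambda^T$. ■

### 1.6.1 Binary Trees with a Known Kernel

Let $D\ge12$ and put $\rho=\lfloor D/3\rfloor-\lfloor\sqrt D\rfloor$, which is at least $1$. As in [4], the relevant quantity is the rank of a Hessian.

**Lemma 1.6.2.** *For almost every positive matrix $A$, the Hessian of $\lambda\cdot g_A$ has rank at least $\rho$ at every point of $E$, for every nonzero $\lambda\in E^*$.*

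*Proof.* Put $y=e^z$, $\mu_i=\lambda_i/(Ay)_i$, and $\kappa_i=\lambda_i/(Ay)_i^2$. The Hessian at $z$ is
$$H=\operatorname{diag}(y\odot A^T\mu)-\operatorname{diag}(y)\,A^T\operatorname{diag}(\kappa)A\,\operatorname{diag}(y).$$
Since $H\mathbf 1=0$, it has the same rank on $E$ as on $\mathbb R^D$. We may assume that all square submatrices of $A$ are nonsingular. Let $k=\lfloor D/3\rfloor$, and let $m$ be the number of nonzero entries of $\lambda$.

Suppose first that $m\le k$. The vector $A^T\mu$ has at most $m-1$ zero entries, and the second term of $H$ has rank at most $m$. Hence $\operatorname{rank}H\ge D-2m+1>k$.

Now suppose that $m>k$. Let $A'$ and $A''$ consist of the first $k$ and the next $k$ columns of $A$. Up to invertible diagonal factors, $A'^T\operatorname{diag}(\kappa)A''$ is an off-diagonal block of $H$.

Fix $A'$. For each $\kappa$ with more than $k$ nonzero entries, the map $A''\mapsto A'^T\operatorname{diag}(\kappa)A''$ is a linear surjection onto the $k\times k$ matrices. Among these, the matrices of rank less than $\rho$ have codimension $(\lfloor\sqrt D\rfloor+1)^2>D$. Since $\kappa$ has $D$ entries, the semialgebraic set of pairs $(\kappa,A'')$ giving rank less than $\rho$ has dimension less than $Dk$. Its projection to the space of matrices $A''$ has measure zero. Fubini's theorem completes the proof. ■

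**Theorem 1.6.3.** *Assume the following:*

- *We have $D\ge12$, and the positive invertible matrix $A$ satisfies the conclusion of Lemma 1.6.2, as almost every positive matrix does.*
- *The tree is the complete binary pairwise tree of height $h\ge1$, with every pairwise kernel fixed to be $A$.*
- *The only other kernels are the inputs, one single-variable kernel at each variable of level $0$.*

*Then every regular algorithm for the exact root marginal has*
$$T\ge\lceil h/2\rceil\left\lceil\frac{\rho}{3K}\right\rceil+\lfloor h/2\rfloor .$$

Together with Lemma 1.3.1, this gives $\Theta(h\lceil D/K\rceil)$ iterations at every height, with absolute constants.

*Proof.* Put $q'=\lceil\rho/(3K)\rceil$ and $c=K(q'-1)$, so that $3c<\rho$. We repeat the pairwise induction of Theorem 1.5.4 with $q'$ in place of $q$. Equation (1.3) now provides $(n-c)$-patches for the four grandchildren of a variable. In place of Lemma 1.5.3, it suffices to show that
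$$\Phi=g_A(\alpha+\beta)+g_A(\tilde\alpha+\tilde\beta)$$
has a derivative of rank $n$ somewhere. Here $\alpha,\beta,\tilde\alpha,\tilde\beta$ are $C^1$ immersions into $E$ of balls around $0$ in $\mathbb R^{n-c}$, with independent parameters.

Let $W\subseteq E$ be the image of the derivative of $\Phi$ with respect to the parameter of $\tilde\alpha$, taken at the origin. Let $U$ be the tangent space of $\alpha$ at $0$. Both have codimension $c$. Define
$$B(s):U\to E/W,\qquad B(s)\xi=g_A'\big(\alpha(0)+\beta(s)\big)\xi\ \bmod W.$$
If some $B(s)$ is surjective, then the derivative of $\Phi$ has rank $n$ at the corresponding point.

Otherwise, choose $s^*$ where $B$ has maximal rank, and a nonzero $\lambda$ that annihilates $W$ and the image of $B(s^*)$. Let $H$ be the Hessian of $\lambda\cdot g_A$ at $\alpha(0)+\beta(s^*)$, and let $V$ be the tangent space of $\beta$ at $s^*$. Lemma 1.6.1 gives
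$$H(\xi,\eta)=0\qquad\text{for all }\xi\in\ker B(s^*),\ \eta\in V.$$
These two subspaces have codimensions at most $2c$ and $c$ in $E$. Hence $\operatorname{rank}H\le3c<\rho$, contradicting Lemma 1.6.2. ■

### 1.6.2 Chains with Unknown Kernels

A chain has no branching, but its kernels can supply the hidden directions if they are part of the input. This is the real analogue of the matrix chain problem in [8]. Merging adjacent matrix products in a binary pattern takes $O(h+\lceil D^2/K\rceil\log h)$ iterations, so a bound of order $hD/K$ cannot hold at all heights. For short chains, we obtain the sharp leading constant.

**Theorem 1.6.4.** *Consider the chain $v_0,\dots,v_h$, where $h\ge1$, rooted at $v_h$. Let the input consist of a single-variable kernel at $v_0$ and all the pairwise kernels. Then every regular algorithm for the exact root marginal has*
$$T\ge\lceil h/2\rceil\left\lfloor\frac{D-1-2\lceil\sqrt{hD}\,\rceil}{K}\right\rfloor .$$
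*In particular, if $D\to\infty$ with $h=o(D)$ and $K=o(D)$, then $T\ge(1-o(1))\,T_{\rm pair}(h)$.*

*Proof.* Put $w=\lceil\sqrt{hD}\,\rceil$ and $m=\lfloor(n-2w)/K\rfloor$. We may assume that $m\ge1$, and shrink $\Omega$ so that all pairwise kernels are invertible. We first show, for $2\le j<h$, that
$$r_{v_{j-2}}(t)\ge w\ \text{ and }\ 2Kt+D\le w^2\quad\Longrightarrow\quad r_{v_j}(t)\ge n-w. \tag{1.8}$$

Let $S$ consist of $v_{j-1}$, $v_j$, and the function node between them, whose kernel we call $A$. This set is admissible, and $\sigma^t_S$ has $2Kt$ entries. Fix an input in $\Omega$. Varying only $A$, the level set of $\sigma_S^t$ is locally a $C^1$ manifold. Its tangent space $\mathcal A$ at this input has codimension at most $2Kt$ in $\mathbb R^{D\times D}$.

Take also a $w$-patch for $v_{j-2}$ at time $t$ through the same input, with parameter $s$. By Lemma 1.4.1, we may vary $s$, and vary $A$ within this manifold, without changing what $v_j$ sends upward through iteration $t$.

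Let $y(s)$ be the positive vector with last entry $1$ that represents $x_{v_{j-1}}$. It is an immersion, and $x_{v_j}$ is represented by $Ay(s)$. The derivative of $Ay(s)$ in the kernel directions is
$$B(s):\mathcal A\to\mathbb R^D,\qquad B(s)\Delta=\Delta y(s).$$
Choose $s^*$ where $B$ has maximal rank. Let $\Lambda$ be the orthogonal complement of its image, and let $V$ be the tangent space of $y$ at $s^*$. By Lemma 1.6.1,
$$\lambda^T\Delta\eta=0\qquad\text{for all }\lambda\in\Lambda,\ \eta\in V,\ \Delta\in\ker B(s^*).$$
The matrices $\lambda\eta^T$ span a space of dimension $w\dim\Lambda$. They are orthogonal to $\ker B(s^*)$, which has codimension at most $2Kt+D\le w^2$ in $\mathbb R^{D\times D}$. Thus $\dim\Lambda\le w$, and $B(s^*)$ has rank at least $D-w$. Passing to $E$ loses at most one dimension, which proves Equation (1.8).

We now claim that $r_{v_{2i}}(im)\ge n-w$ whenever $2i<h$. This holds for $i=0$. If it holds for $i$, then Equation (1.3) gives $r_{v_{2i}}(t)\ge w$ at $t=(i+1)m$. When $2(i+1)<h$, we also have
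$$2Kt+D\le(h-1)n+D\le w^2,$$
so Equation (1.8) gives the claim for $i+1$.

For $i=\lceil h/2\rceil-1$, we obtain $r_{v_{2i}}(\lceil h/2\rceil m)\ge w\ge1$. The root marginal varies along a patch for this variable, because the kernels are invertible. Part 1 of Lemma 1.4.2 completes the proof. ■

## 1.7 Conclusion

We have determined how far the finite termination bound for $K$-Projected BP can be improved by regular exact algorithms. For one marginal and arbitrary kernels, the only worst-case improvement is to replace $D$ by $D-1$. When $D/K$ is large and the tree is deep, pairwise kernels permit a further factor approaching two. For all marginals, preparing the downward pass in advance gains another factor approaching two. The lower bounds show that these gains are the largest possible.

Our lower bounds concern exact answers under Assumption 1.2.1. They make no claim about approximate inference with sampled or quantized messages, as in Stochastic BP [13] and Zoom BP [3].

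Several questions about exact inference remain. For large $D/K$, our upper and lower bounds on binary trees differ by a factor approaching nine. Theorem 1.6.3 also leaves open whether the Potts model requires $\Omega(hD/K)$ iterations on binary trees. Another case of interest is the hidden Markov chain, in which the transition kernel is known to all nodes and each variable has its own observation.

## REFERENCES

[1] J. Pearl, *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[2] F. R. Kschischang, B. J. Frey, and H.-A. Loeliger, "Factor graphs and the sum-product algorithm," *IEEE Transactions on Information Theory*, vol. 47, no. 2, pp. 498–519, 2001.

[3] "Resource efficient belief propagation algorithms," Chapter 1, manuscript.

[4] H. Abelson, "Lower bounds on information transfer in distributed computations," *Journal of the ACM*, vol. 27, no. 2, pp. 384–392, 1980.

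[5] Z.-Q. Luo and J. N. Tsitsiklis, "On the communication complexity of distributed algebraic computation," *Journal of the ACM*, vol. 40, no. 5, pp. 1019–1047, 1993.

[6] K. R. Mount and S. Reiter, *Computation and Complexity in Economic Behavior and Organization*. Cambridge University Press, 2002.

[7] A. Xu and M. Raginsky, "Information-theoretic lower bounds for distributed function computation," *IEEE Transactions on Information Theory*, vol. 63, no. 4, 2017. arXiv:1509.00514.

[8] M. Langberg, S. Li, S. V. Mani Jayaraman, and A. Rudra, "Topology dependent bounds for FAQs," in *Proceedings of the ACM Symposium on Principles of Database Systems*, 2019. arXiv:2003.05575.

[9] D. M. Pennock, "Logarithmic time parallel Bayesian inference," in *Proceedings of the 14th Conference on Uncertainty in Artificial Intelligence*, 1998. arXiv:1301.7406.

[10] Z. Dvir, A. Gabizon, and A. Wigderson, "Extractors and rank extractors for polynomial sources," *Computational Complexity*, vol. 18, no. 1, pp. 1–58, 2009.

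[11] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge University Press, 1997.

[12] H. Flanders, "On spaces of linear transformations with bounded rank," *Journal of the London Mathematical Society*, vol. 37, pp. 10–16, 1962.

[13] N. Noorshams and M. J. Wainwright, "Stochastic belief propagation: A low-complexity alternative to the sum-product algorithm," *IEEE Transactions on Information Theory*, vol. 59, no. 4, pp. 1981–2000, 2013.
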